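\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{uremarks}{Remarks}

\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{An optimal local algorithm for all convex constraint systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine what constant-time distributed algorithms can achieve for an arbitrary family of convex constraints on a network with $d$ bounded variables per link. If every finite network built from the family is solvable, then such an algorithm satisfies every constraint to within $\epsilon$. If solvability is only promised, then the best guarantee is, up to $\epsilon$, the gap between a network and its unfolding into a tree, and doing better takes $\Omega(\log n)$ rounds. Our algorithm takes $O(1/\epsilon)$ rounds for $d=1$ and $O(\epsilon^{-2}\log d)$ rounds for $d\ge2$, whatever the degrees; both bounds are tight.
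\end{abstract}

\maketitle

\section{Introduction}

In a \emph{convex constraint system} on a network, each link carries a vector in $[-1,1]^d$, and the task is to
\[
  \text{find } \x \text{ such that } \x_v\in B_v \text{ for every node } v.
\]
Here $\x_v$ lists the vectors on the links at $v$, and $B_v$ is a convex set. The sets come from a fixed \emph{family} of node types, and an \emph{instance} is any finite network assembled from these types. We write $B_v^\epsilon$ for the $\epsilon$-neighbourhood of $B_v$ in the $\ell_\infty$ norm. We say that $\x$ is a \emph{$B^\epsilon$-solution}, or has \emph{error} at most $\epsilon$, if $\x_v\in B_v^\epsilon$ for all $v$. Thus every node must be served; a good average is not enough.

We ask how small an error a \emph{local algorithm} \cite{linial,ns} can guarantee. Such an algorithm stops after a number of communication rounds, its \emph{local horizon}, that does not depend on the number $n$ of nodes.

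The setting covers systems of linear inequalities in bounded variables, with coefficients of either sign. A node may be an agent, a single row, or a whole block of rows. Fair resource allocation, load balancing, and flows of several commodities all have this form.

\subsection{Prior work}

Papadimitriou and Yannakakis \cite{py} asked how well linear programs can be solved from partial information. With bounded degrees and coefficients, there are local approximation schemes for packing and covering LPs \cite{kmw} and for maximum flow \cite{csoka}. In these problems the loss is summed over the network. When each node must be served, the central example is the \emph{max-min LP}. It asks for the largest $\omega$ such that some $\x\ge0$ keeps all packing rows at most $1$ and all covering rows at least $\omega$. The coefficients are nonnegative, and the two kinds of rows have at most $\Delta_I$ and $\Delta_K$ variables, respectively.

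\begin{theorem}[Flor\'een et al.\ \cite{fhks,fkks}]\label{thm:old}
Let $\Delta_I,\Delta_K\ge2$. Local algorithms for max-min LPs achieve every approximation ratio above $\Delta_I(1-1/\Delta_K)$, and none achieves this ratio itself.
\end{theorem}

The algorithm behind Theorem~\ref{thm:old} relies on nonnegative coefficients and on each agent having one variable. Better ratios are possible on networks of bounded growth \cite{fkms}.

General characterisations exist in neighbouring settings. Yoshida \cite{yoshida} showed that an integrality gap governs the constant-time approximability of every bounded-degree CSP, when the objective is the fraction of satisfied constraints. Butti and Dalmau \cite{bd} characterised the finite-domain CSPs that anonymous networks solve in polynomial time. Balliu et al.\ \cite{balliu} showed that quantum communication does not help with LPs. We know of no earlier result that determines local approximability, with a guarantee at every node, for an arbitrary family of linear constraints.

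\subsection{Contribution}

Throughout, $0<\epsilon\le1$. Put
\[
  T(1,\epsilon)=1/\epsilon,\qquad T(d,\epsilon)=\epsilon^{-2}\log_2 d\quad(d\ge2).
\]
Our first theorem says that, for convex constraints, solvability implies locality.

\begin{theorem}\label{thm:total}
If every instance of a family has a $B$-solution, then a local algorithm with horizon $O(T(d,\epsilon))$ finds a $B^\epsilon$-solution in every instance.
\end{theorem}

The constant in the $O$-notation is absolute. In particular, the horizon does not depend on the degrees, the number of types, or the shapes of the sets. Nothing similar holds for discrete labels: every cycle has a $3$-colouring, but no local algorithm finds one \cite{linial}.

Most families also have unsolvable instances. We then give each type a second convex set $A_v$, and promise that the input has an $A$-solution. Say that the pair $(A,B)$ \emph{folds} if every instance whose unfolding (universal cover) has an $A$-solution has itself a $B$-solution. Folding is a property of the constraints alone. It can fail even for $A=B$: the system
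\begin{equation}\label{eq:triangle}
  x+y\ge1,\quad y+z\ge1,\quad z+x\ge1,\quad x+y+z\le1,\qquad x,y,z\in[0,1],
\end{equation}
is infeasible, whereas its unfolding is feasible. Our second theorem shows that this is the only obstacle to locality.

\begin{theorem}\label{thm:promise}
Consider any family, and the instances that have an $A$-solution.
\begin{enumerate}
\item[(a)] If $(A^\epsilon,B)$ folds, then a local algorithm with horizon $O(T(d,\epsilon))$ finds a $B^\epsilon$-solution.
\item[(b)] If $(A,B)$ does not fold, then finding a $B$-solution takes $\Omega(\log n)$ rounds, even in forests.
\end{enumerate}
\end{theorem}

To read this as a threshold, let $\err(\G)$ be the least possible error in $\G$, let $\G'$ be the unfolding of $\G$, and define the \emph{unfolding gap}
\[
  \theta(\delta)=\sup\{\err(\G):\err(\G')\le\delta\}.
\]
On instances with $\err(\G)\le\delta$, a local algorithm achieves error $\theta(\delta+\epsilon)+\epsilon$, while any error strictly between $\delta$ and $\theta(\delta)$ takes $\Theta(\log n)$ rounds. (The logarithmic upper bound is standard; see Appendix~\ref{app:log}.) Since $\theta$ is monotone, the two thresholds meet as $\epsilon\to0$ for all but countably many $\delta$.

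Our third theorem shows that the horizon is optimal, including the jump from one variable per link to two.

\begin{theorem}\label{thm:horizon}
For all $d\ge1$ and $\epsilon<1/64$, there is a finite family of linear constraints in which every instance is solvable and every local algorithm with error $\epsilon$ has horizon $\Omega(T(d,\epsilon))$.
\end{theorem}

For $d\ge2$ this family has large degrees. We leave open whether a fixed degree bound allows a better dependence on $\epsilon$.

In \S\ref{sec:cons} we show that near-optimal local algorithms can be synthesised automatically, classify the sign patterns that admit a local approximation scheme, and turn a consequence of Scarf's lemma into a local algorithm. We also show that Theorem~\ref{thm:total} fails if the constraints may depend on the short cycles of the network.

\subsection{Definitions}

Let $X=[-1,1]^d$. A \emph{type} $\tau$ has a colour (white or black), ports $1,\dots,k$, a \emph{sort} $\sigma_j$ for each port $j$, and nonempty compact convex sets $A_\tau,B_\tau\subseteq X^k$. Different types may have the same data, so a type can carry an input label. A \emph{family} $\F$ is any set of types. Neighbourhoods such as $B^\epsilon_\tau$ are taken within $X^k$.

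An \emph{instance} consists of nodes, each with a type, and \emph{links}. A link joins a port of a white node to a port of the same sort of a black node. Each port is on at most one link, and a port on no link is \emph{open}. Hence deleting nodes or links leaves an instance. Instances are finite unless we say otherwise, and parallel links are allowed. A non-bipartite network is modelled by subdividing its edges.

An \emph{assignment} gives each port a vector in $X$, the same at both ends of a link. It is a \emph{$B$-solution} if the tuple $\x_v$ at each node $v$ lies in $B_v=B_{\tau(v)}$; $A$-solutions are defined likewise.

A node initially knows its type, and it must output $\x_v$. The algorithm may depend on $\F$ and $\epsilon$; message sizes and local computation are unrestricted. Our algorithm is deterministic and uses only port numbers \cite{angluin}. The lower bounds allow unique identifiers, knowledge of $n$, and randomness.

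For a compact convex set $S$, let $h_S(f)=\max_{z\in S}\ip fz$. Recall that $h_{S+S'}=h_S+h_{S'}$, and that $S\subseteq S'$ iff $h_S\le h_{S'}$. \emph{Homogeneous} means positively homogeneous of degree $1$.

\subsection{Overview of the algorithm}

In \S\ref{sec:unfold} we recall unfoldings and prove Theorem~\ref{thm:promise}(b), along the lines of \cite{fhks}. In \S\ref{sec:trans} we remove the promise by a local transformation. This leaves Theorem~\ref{thm:total}; the algorithm is in \S\ref{sec:alg} and its analysis in \S\ref{sec:analysis}.

In the algorithm, the two ends of a link take turns in proposing solutions of their own constraints. The link keeps a \emph{buffer}, which records the accumulated difference between the proposals. If the buffers stay bounded, then the time averages of the proposals nearly agree. Similar buffers appear in approachability theory \cite{blackwell} and in queue-based flow algorithms \cite{al}. The difficulty is to bound \emph{every} buffer independently of $n$.

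We do this by finding convex sets $P$ and $Q$ such that any black node can move its buffers from $Q$ into $P$, and any white node can move them back. The sets come from the hypothesis in two steps. First, duality gives a single nonlinear \emph{potential} that certifies the solvability of all instances at once. Second, the potential is close to a difference $h_P-h_Q$ of two convex functions.

The lower bound in \S\ref{sec:lower} uses a potential that oscillates along a long martingale. It is far from every difference $h_P-h_Q$ with small $P$ and $Q$, and we show that no other local algorithm can avoid the cost.

\section{Port numbering and unfolding}\label{sec:unfold}

The \emph{unfolding} $\G'$ of a connected instance $\G$ is the tree of non-backtracking walks from a fixed node. Each walk is a \emph{copy} of its last node and inherits its type; links inherit their port numbers. A disconnected instance is unfolded one component at a time. The \emph{view} $U_r(v)$ is the rooted instance induced in $\G'$ by the nodes within distance $r$ of a copy of $v$.

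\begin{uremarks}\hfill
\begin{enumerate}
\item Copies of a node are related by automorphisms of $\G'$, so $U_r(v)$ is well defined. The node $v$ learns it in $r$ rounds.
\item A solution of $\G$ lifts to $\G'$ and restricts to every view.
\item A solution of a \emph{finite} cover of $\G$ gives one of $\G$, by averaging over the copies.
\end{enumerate}
\end{uremarks}

Convexity also lets us average out identifiers and randomness, as in \cite{csoka,balliu}.

\begin{lemma}\label{lem:expect}
Suppose that an algorithm with horizon $D$ finds a $B$-solution in every $n$-node forest that has an $A$-solution. Then there is a function $\Phi$ with the following property. If $\G$ is a finite or infinite instance whose views of radius $D+2$ have $A$-solutions and at most $n$ nodes, then $\x_v=\Phi(U_{D+1}(v))$ is a $B$-solution of $\G$.
\end{lemma}
\begin{proof}
Give an $n$-node forest uniformly random identifiers. The expected output of a node depends only on its view of radius $D+1$; call it $\Phi$. For a node $v$ of $\G$, pad $U_{D+2}(v)$ to $n$ nodes with isolated nodes. The algorithm succeeds on this forest, so by convexity its expected output is a $B$-solution. At the root this output is $\x_v$, and at a neighbour that is a copy of $w$ it is $\x_w$. Hence $\x_v\in B_v$, and $\x_v$ agrees with $\x_w$ on their link.
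\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:promise}(b)]
Let $\G$ have no $B$-solution while $\G'$ has an $A$-solution, and let $\Delta$ be its maximum degree. By Lemma~\ref{lem:expect}, a correct algorithm with horizon $D$ must have $(\Delta+1)^{D+2}>n$.
\end{proof}

If the algorithm fails with probability $\eta$, the same argument gives a $B^{3\eta}$-solution after taking midpoints on the links. So part (b) also holds for a sufficiently small constant failure probability.

\section{Local transformation}\label{sec:trans}

We reduce Theorem~\ref{thm:promise}(a) to Theorem~\ref{thm:total}. Assume that $(A^\epsilon,B)$ folds, and let $R=\lceil1/\epsilon\rceil$.

\emph{The transformation.} Define a family $\F^*$ with one type for each rooted tree instance $U$ of $\F$ that has depth at most $R$ and has an $A$-solution. The colour, the ports, and the set $B$ are those of the root of $U$. If a port of the root is on a link $e$, its new sort is the isomorphism class of the part of $U$ within distance $R-1$ of an end of $e$, with $e$ marked. An open port of the root gets a special sort that is used by its own colour only.

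Given an input with an $A$-solution, each node $v$ adopts the type $U_R(v)$. The two ends of a link compute the same sort, so the result is an instance of $\F^*$.

\emph{Mapping back.} The network and the sets $B_v$ are unchanged, so the output can be used as it is.

\emph{Solvability.} We must check all instances of $\F^*$, and not only those produced by the transformation. Each of them is also an instance of $\F$, if we keep only the types of the roots.

\begin{lemma}\label{lem:embed}
In any instance of $\F^*$, the view $U_R(v)$, taken with respect to $\F$, embeds in the tree that is the type of $v$. In particular, it has an $A$-solution.
\end{lemma}
\begin{proof}
By induction on the radius; the details are in Appendix~\ref{app:embed}.
\end{proof}

\begin{lemma}\label{lem:shift}
Every instance $\G$ of $\F^*$ has a $B$-solution.
\end{lemma}
\begin{proof}
We apply the shifting strategy \cite{baker,fkks} to the unfolding $\G'$ with respect to $\F$. Root each component. For $j=0,\dots,R-1$, cut every node at depth $j \pmod R$ from its parent. Each piece lies in a view of radius $R$, so it has an $A$-solution by Lemma~\ref{lem:embed}. Choose one for each piece, and average over $j$.

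Each node now holds a point of $A_v$. A link is cut for only one $j$, so its two ends differ by at most $2/R$. The midpoints form an $A^\epsilon$-solution of $\G'$. Since $(A^\epsilon,B)$ folds, $\G$ has a $B$-solution.
\end{proof}

\section{Local approximation algorithm}\label{sec:alg}

In this section and the next, every instance of $\F$ has a $B$-solution. Put $\chi_\tau=1$ for white types and $\chi_\tau=-1$ for black types.

\subsection{A potential for the whole family}

\begin{lemma}\label{lem:potential}
There are homogeneous functions $\phi_\sigma\colon\R^d\to\R$, one for each sort and $1$-Lipschitz in the $\ell_1$ norm, such that
\begin{equation}\label{eq:potential}
  \chi_\tau\sum_{j=1}^k\phi_{\sigma_j}(f_j)\le h_{B_\tau}(\chi_\tau f)
\end{equation}
for every type $\tau$ and every $f=(f_1,\dots,f_k)\in(\R^d)^k$.
\end{lemma}

If the $\phi_\sigma$ were linear, they would give a solution that needs no communication. The proof glues a finite instance together from prescribed local statistics, as in the proof that unimodular trees are limits of finite graphs \cite{el}.

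\begin{proof}
Let $\Lambda$ be the set of all tuples $\phi=(\phi_\sigma)$ of $1$-Lipschitz functions that vanish at $0$. It is convex, and compact under pointwise convergence. We first find $\phi\in\Lambda$ that satisfies \eqref{eq:potential} but may not be homogeneous.

Suppose that there is none. By compactness, finitely many pairs $(\tau_i,f^i)$ already admit none. Let $L_i(\phi)$ be the left side of \eqref{eq:potential} minus the right side for the $i$th pair. The vectors $(L_i(\phi))_i$ form a compact convex set that misses the nonpositive orthant. Hence there are weights $n_i\ge0$ with
\begin{equation}\label{eq:separate}
  \sum_i n_iL_i(\phi)>0\qquad\text{for all }\phi\in\Lambda.
\end{equation}
By perturbing and scaling, we may take the $n_i$ to be integers.

Create $n_i$ nodes $v$ of type $\tau_i$, put $f^v=f^i$, and write $f^v_j$ on port $j$. For each sort, add dummy ports with the vector $0$ until the white and black ports are equal in number. Take a perfect matching of minimum cost between them, where matching $f$ with $g$ costs $\|f-g\|_1$. Let $C$ be the total cost over all sorts.

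By Kantorovich--Rubinstein duality, each sort has a $1$-Lipschitz function $\phi_\sigma$ whose sum over the black ports exceeds its sum over the white ports by exactly the cost of the matching. Subtracting constants gives $\phi\in\Lambda$. For this $\phi$, \eqref{eq:separate} reads
\[
  \sum_v h_{B_v}(\chi_vf^v)<-C.
\]
Now link the matched ports, and leave open those matched to dummies. This instance has a $B$-solution $\x$. As $\ip{f-g}{z}\ge-\|f-g\|_1$ for all $z\in X$,
\[
  \sum_v h_{B_v}(\chi_vf^v)\ge\sum_v\chi_v\ip{f^v}{\x_v}\ge-C,
\]
a contradiction.

So the tuples in $\Lambda$ that satisfy \eqref{eq:potential} form a nonempty compact convex set. The maps $\phi\mapsto\phi(\lambda\,\cdot\,)/\lambda$, for $\lambda>0$, preserve this set. They are continuous and affine, and they commute. By the Markov--Kakutani theorem they have a common fixed point, and this point is homogeneous.
\end{proof}

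\subsection{From the potential to buffers}

The next lemma is a homogeneous version of the approximation of Lipschitz functions by differences of convex functions \cite{cepedello}. Put $M=1$ if $d=1$, and $M=3+4\log_2(2d)/\epsilon$ otherwise.

\begin{lemma}\label{lem:dc}
Let $\phi\colon\R^d\to\R$ be homogeneous and $1$-Lipschitz in the $\ell_1$ norm. There are nonempty compact convex sets $P\subseteq\R^d$ and $Q\subseteq[-M,M]^d$ such that
\begin{equation}\label{eq:dc}
  \phi(f)-\epsilon\|f\|_1\le h_P(f)-h_Q(f)\le\phi(f)\qquad\text{for all }f.
\end{equation}
\end{lemma}
\begin{proof}
If $d=1$, then $\phi$ has a slope $a$ on the positive axis and a slope $b$ on the negative axis, with $|a|,|b|\le1$. For $a\ge b$ take $P=[b,a]$ and $Q=\{0\}$. For $a<b$ take $P=\{0\}$ and $Q=[-b,-a]$.

Let $d\ge2$ and $\gamma=\log_2(2d)$, and let $\|\cdot\|$ be the $\ell_\alpha$ norm with $\alpha=1+1/\gamma$. Then $\|f\|\le\|f\|_1\le2\|f\|$, so $\phi$ is $2$-Lipschitz in this norm. Let $Q$ be the ball of radius $M$ in the dual norm, so that $h_Q=M\|\cdot\|$, and let
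\[
  P=\{z:\ip fz\le\phi(f)+M\|f\|\text{ for all }f\}.
\]
The right inequality of \eqref{eq:dc} is immediate.

For the left one, fix $u$ with $\|u\|=1$, and let $u^*$ have dual norm $1$ and $\ip u{u^*}=1$. Put $\kappa=M+\phi(u)-\epsilon$, so $\kappa\ge4\gamma/\epsilon$. It suffices to show that $\kappa u^*\in P$, for then $h_P(u)\ge\kappa$. Let $\|f\|=1$ and $t=\|f-u\|$. Uniform convexity of $\ell_\alpha$ \cite{bcl} gives
\[
  \|(f+u)/2\|^2+(\alpha-1)t^2/4\le1.
\]
Thus $(\ip f{u^*}+1)/2\le\|(f+u)/2\|\le1-t^2/(8\gamma)$, and
\[
  \ip f{\kappa u^*}\le\kappa-\frac{\kappa t^2}{4\gamma}\le\kappa-\frac{t^2}{\epsilon}\le\kappa+\epsilon-2t\le M+\phi(f).\qedhere
\]
\end{proof}

\subsection{Exchanging proposals}

Let $P_\sigma$ and $Q_\sigma$ be the sets that Lemma~\ref{lem:dc} gives for $\phi_\sigma$. They depend only on $\F$, $\epsilon$, and $\sigma$. For a node $v$, let $P_v$ and $Q_v$ be the products of these sets over its ports.

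Initially, each port of sort $\sigma$ holds a fixed vector $\q^0\in Q_\sigma$. Let $N=\lceil2M/\epsilon\rceil$. For $t=1,\dots,N$, the nodes take two steps.
\begin{enumerate}
\item Each black node $v$ has a tuple $\q^{t-1}_v\in Q_v$. It chooses $\y^t_v\in B_v$ and $\p^t_v\in P_v$ such that
\begin{equation}\label{eq:black}
  \|\q_v^{t-1}+\y^t_v-\p^t_v\|_\infty\le\epsilon,
\end{equation}
and sends each entry of $\p^t_v$ along its link.
\item Each white node $v$ has received a tuple $\p^t_v\in P_v$. It chooses $\y^t_v\in B_v$ such that
\begin{equation}\label{eq:white}
  \q^t_v=\p^t_v-\y^t_v\in Q_v,
\end{equation}
and sends each entry of $\q^t_v$ along its link.
\end{enumerate}
On an open port, a black node pretends to receive a fixed point of $Q_\sigma$, and a white node a fixed point of $P_\sigma$.

At the end, each node computes $\bar\y_v=\frac1N\sum_t\y^t_v$. On a link it outputs the midpoint of the averages at the two ends. On an open port it outputs its own average.

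\section{Analysis}\label{sec:analysis}

\subsection{The buffers stay bounded}

\begin{lemma}\label{lem:steps}
The choices in \eqref{eq:black} and \eqref{eq:white} are always possible.
\end{lemma}
\begin{proof}
For a white node, \eqref{eq:dc} and \eqref{eq:potential} give
\[
  h_{P_v}(f)\le\sum_j\phi_{\sigma_j}(f_j)+h_{Q_v}(f)\le h_{B_v}(f)+h_{Q_v}(f).
\]
Hence $P_v\subseteq B_v+Q_v$, which is \eqref{eq:white}. For a black node they give
\[
  h_{Q_v}(f)\le h_{P_v}(f)+\epsilon\|f\|_1-\sum_j\phi_{\sigma_j}(f_j)\le h_{P_v}(f)+\epsilon\|f\|_1+h_{-B_v}(f).
\]
Hence $Q_v\subseteq P_v+[-\epsilon,\epsilon]^{dk}-B_v$, which is \eqref{eq:black}.
\end{proof}

\subsection{Completing the analysis}

Fix a link, and let $y_\bullet^t$ and $y_\circ^t$ be the proposals for it at its black and white ends. By \eqref{eq:black} and \eqref{eq:white}, the change $\q^t-\q^{t-1}$ on this link is within $\epsilon$ of $y_\bullet^t-y_\circ^t$. Summing over $t$, we get
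\[
  \|\bar y_\bullet-\bar y_\circ\|_\infty\le\epsilon+\|\q^N-\q^0\|_\infty/N\le\epsilon+2M/N\le2\epsilon.
\]
So the output at each node $v$ is within $\epsilon$ of $\bar\y_v$, and $\bar\y_v\in B_v$ by convexity. The algorithm takes $2N+1=O(T(d,\epsilon))$ rounds, which proves Theorem~\ref{thm:total}.

For Theorem~\ref{thm:promise}(a), spend $R$ rounds on the transformation of \S\ref{sec:trans}, and run the algorithm for $\F^*$. This is justified by Lemma~\ref{lem:shift}.

\section{Lower bound on the local horizon}\label{sec:lower}

We prove Theorem~\ref{thm:horizon}. Suppose that an algorithm with horizon $D$ has error at most $\epsilon$ for all $n$. By Lemma~\ref{lem:expect}, with $A_\tau=X^k$ and target $B^\epsilon$, we may assume that its output is a function of the view of radius $D+1$ and that it works on infinite trees.

For $d=1$, take \emph{sources}, which force their one output port to $1$ or to $-1$, and \emph{relays}, which force their output port to equal their input port. Use sorts to ensure that outputs are linked only to inputs. Every instance is solvable. On a path that starts at a source, the relay at distance $D+2$ does not see the source, yet its input is within $(2D+3)\epsilon$ of the value of the source. Hence $(2D+3)\epsilon\ge1$.

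From now on $d\ge2$. Let $\ell=\lfloor\log_2d\rfloor$, let $H\ge8$ be the largest multiple of $4$ below $1/(8\epsilon)$, and let $m$ be the largest integer with $2m+1\le\ell H^2/8$. We will show that $D\ge2m-1$, which is $\Omega(\epsilon^{-2}\log d)$.

\subsection{An oscillating martingale}

We use a martingale of large variation in the simplex, similar to those in repeated games \cite{neyman}. A binary string $s$ drives a walk $\beta\in[0,1]^\ell$ that starts at $(1/2,\dots,1/2)$. Each bit moves the first coordinate not in $\{0,1\}$ up or down by $1/H$. If there is no such coordinate, the walk has \emph{stopped}. Let $\mu_s\in\R^d$ be the product distribution on $\{0,1\}^\ell$ with marginals $\beta$, padded with zeros. Then
\begin{equation}\label{eq:mart}
  \mu_s=(\mu_{s0}+\mu_{s1})/2.
\end{equation}
Let $\phi(f)$ be the $\ell_1$-distance from $f$ to $\{\lambda\mu_s:\lambda\ge0,\ |s|\text{ even}\}$. This function is homogeneous and $1$-Lipschitz.

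\begin{lemma}\label{lem:walk}
Let $s$ be a uniformly random string of a given length at most $2m+1$. Then $\E\phi(\mu_s)=0$ if the length is even, and $\E\phi(\mu_s)\ge1/(2H)$ if it is odd.
\end{lemma}
\begin{proof}
The even case is clear. At even times, all $H\beta_i$ are even integers. At an odd time, one of them is odd unless the walk has stopped. In that case $\mu_s$ is at distance at least $2/H$ from every $\mu_{s'}$ with $|s'|$ even. Since $|1-\lambda|\le\|\mu_s-\lambda\mu_{s'}\|_1$, it follows that $\phi(\mu_s)\ge1/H$. Finally, $\sum_i(\beta_i-1/2)^2$ has mean at most $|s|/H^2\le\ell/8$, and it equals $\ell/4$ once the walk has stopped. So the walk has stopped with probability at most $1/2$.
\end{proof}

\subsection{The constraints}

Write $c=0$ for white and $c=1$ for black. Consider the complete $b$-ary tree of depth $m$; its leaves $\rho\in\{1,\dots,b\}^m$ will index the rows of a node. A \emph{decoration} $j$ gives the root a label of $c$ bits, and every other vertex a positive weight and a label of two bits. For a vertex $u$, let $s_j(u)$ be the concatenation of the labels from the root to $u$, and $W_j(u)$ the product of the weights. For nonnegative multipliers $y=(y_\rho)$, put
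\[
  f_j(y)=\sum_\rho y_\rho W_j(\rho)\,\mu_{s_j(\rho)}.
\]

\begin{lemma}\label{lem:gadget}
There are $b$ and finite sets $J_0,J_1$ of decorations such that the following hold for a uniformly random $j\in J_c$.
\begin{enumerate}
\item[(i)] The label of the root is uniform. For every $j$, every inner vertex, and every two-bit label, the weights of the children with that label sum to $b/4$.
\item[(ii)] $\E W_j(\rho)=1$ for every leaf $\rho$.
\item[(iii)] Whenever $\sum_\rho y_\rho=1$, we have $\E\phi(f_j(y))\le1/(8H)$ if $c=0$, and $\E\phi(f_j(y))\ge3/(8H)$ if $c=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Weights with a sufficiently heavy tail make $f_j(y)$ nearly proportional to $\mu_{s_j(u)}$ for a single vertex $u$, and then Lemma~\ref{lem:walk} applies. The full argument is in Appendix~\ref{app:gadget}.
\end{proof}

Our family has one sort. The \emph{main} type of colour $c$ has a port for each $j\in J_c$ and one unconstrained \emph{spare} port. For each leaf $\rho$ it has the row
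\begin{equation}\label{eq:rows}
  \frac1{|J_c|}\sum_{j\in J_c}W_j(\rho)\ip{\mu_{s_j(\rho)}}{x_j}\quad
  \begin{cases}\le1/(8H)&\text{if }c=0,\\ \ge3/(8H)&\text{if }c=1.\end{cases}
\end{equation}
By (ii), the coefficients of a row are nonnegative and sum to $1$. There are also \emph{storage} types of both colours. These have two unconstrained ports and carry a symbol from $\{1,\dots,b\}$.

\begin{lemma}\label{lem:solvable}
Every instance of this family is solvable.
\end{lemma}
\begin{proof}
Otherwise, by LP duality, some nonnegative combination of the rows is violated by every assignment. Let $Y_0$ and $Y_1$ be the total multipliers of the white and black rows. For a link or open port $e$, let $f_e$ and $g_e$ be the combined coefficient vectors from the white and the black side; a side with no rows contributes $0$. Minimising the violation over $x_e\in X$ gives
\[
  \sum_e\|f_e-g_e\|_1<(3Y_1-Y_0)/(8H).
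\]
But the left side is at least $\sum_e\phi(g_e)-\sum_e\phi(f_e)$, and by (iii) this is at least the right side.
\end{proof}

\subsection{A random tree}

We grow an infinite instance. For the analysis only, each link between main nodes has a string $s$ of $2m+1$ bits. To \emph{attach} a main node of colour $c$ to such a link, do the following.
\begin{enumerate}
\item Use a uniformly random port $j\in J_c$ whose root label is the first $c$ bits of $s$.
\item Descend from the root of the $b$-ary tree. In step $t$, move to a child whose label in $j$ consists of bits $2t+c-1$ and $2t+c$ of $s$. Choose it with probability $4/b$ times its weight, as (i) permits. Let $\rho$ be the leaf reached.
\item Give every other port $j'\in J_c$ a new link with the string $s_{j'}(\rho)$, followed by a fresh random bit if $c=0$.
\item Join a path of $2m$ storage nodes to the spare port. The node at distance $2t$ carries the $t$th symbol of $\rho$, and the others carry the symbol $1$.
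\end{enumerate}
Start with a link $e$ that has a uniformly random string $s$, and attach a white and a black node to it. Continue by attaching a node to the free end of every new link from step 3. Let $x_e$ be the output on $e$, and let $s^-$ be $s$ without its last bit.

\begin{lemma}\label{lem:two-sides}
We have $\E\ip{\mu_{s^-}}{x_e}\le1/(8H)+\epsilon$ and $\E\ip{\mu_s}{x_e}\ge3/(8H)-\epsilon$.
\end{lemma}
\begin{proof}
Consider the end $v$ of $e$ with colour $c$. By (i), its pair $(j,\rho)$ has the distribution $W_j(\rho)/(|J_c|b^m)$. We have $s=s_j(\rho)$ if $c=1$, and $s$ is $s_j(\rho)$ followed by an independent bit if $c=0$. So, given $(j,\rho)$, the branch behind port $j$ is generated by the same rule as the other branches.

Hence, given $\rho$, the tree seen from $v$ is independent of $j$. So is the output $\x_v$. By (ii), $j$ has the conditional distribution $W_j(\rho)/|J_c|$. Therefore the expectation in the lemma, given $\rho$ and $\x_v$, is the left side of row $\rho$ in \eqref{eq:rows}. An error of $\epsilon$ changes that side by at most $\epsilon$.
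\end{proof}

\begin{lemma}\label{lem:hidden}
Given $s^-$, the view of radius $2m-1$ from the white end of $e$ is independent of the last bit of $s$.
\end{lemma}
\begin{proof}
Flip the last bit of $s$, and keep the random seeds of all other choices. Say that $e$ has generation $0$, and that attaching a node to a link of generation $g$ creates links of generation $g+1$. We claim that, for $g\le2m-1$, the links of generation $g$ keep their first $2m-g$ bits.

This holds for $g=0$. If it holds for $g$, then a node attached to such a link keeps its port $j$, and it keeps the $t$th symbol of $\rho$ whenever $2t+c\le2m-g$. These symbols determine at least the first $2m-g-1$ bits of each new string, which proves the claim.

Such a node is at distance at least $g$ from the white end of $e$, and its $t$th symbol is stored at distance at least $g+2t$. If $g+2t\le2m-1$, this symbol is unchanged. So the whole view is unchanged.
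\end{proof}

If $D+1\le2m-1$, then Lemma~\ref{lem:hidden} and \eqref{eq:mart} show that the two expectations in Lemma~\ref{lem:two-sides} are equal. This forces $\epsilon\ge1/(8H)$, contrary to the choice of $H$. Theorem~\ref{thm:horizon} follows.

\section{Consequences and limits}\label{sec:cons}

\subsection{Automatic synthesis}

Let $\F$ be a finite family of rational polytopes, and let $D$ be the horizon in Theorem~\ref{thm:promise}(a). There are finitely many views of radius $D+2$, so the existence of a function $\Phi$ as in Lemma~\ref{lem:expect}, with target $B^\epsilon$, is a finite LP.

If this LP is feasible, its solution is a local algorithm. If not, $(A^\epsilon,B)$ does not fold, and the task with promise $A^\epsilon$ and target $B$ takes $\Omega(\log n)$ rounds. Similarly, dropping the promise and minimising the error in the LP computes $\sup_\G\err(\G)$ to within $\epsilon$.

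\subsection{Rows with arbitrary signs}

Consider systems of rows $\mathbf a\x\le b$ over variables in $[0,1]$, with one node for each variable and each row. A row has the \emph{pattern} $(k^+,k^-)$ if it has $k^+$ positive and $k^-$ negative coefficients. Let $\Sigma$ be a downward closed set of patterns. A \emph{local approximation scheme} for $\Sigma$ gives, for each $\epsilon$, a local algorithm that achieves $\mathbf a\x\le b+\epsilon\|\mathbf a\|_1$ in every row of every feasible system with patterns in $\Sigma$.

\begin{corollary}\label{cor:signs}
The set $\Sigma$ has a local approximation scheme iff all its patterns have $k^-\le1$, or all have $k^+\le1$, or all have $k^++k^-\le2$. In these cases the horizon is $O(1/\epsilon)$. Otherwise $\Omega(\log n)$ rounds are needed for small $\epsilon$.
\end{corollary}
\begin{proof}
Let $d=1$. A variable is a white node whose ports must be equal, a row is a black node, and all ports are confined to $[0,1]$. Call these sets $A$. An $A^\epsilon$-solution of the unfolding gives an exact solution once each $b$ is increased by $2\epsilon\|\mathbf a\|_1$. Let $B$ be the system relaxed in this way, and let $b$ now denote the new value.

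As in arc consistency \cite{fv}, let $[l_v,u_v]$ be the set of values that a copy of $v$ takes in the $B$-solutions of the unfolding. It is the same for all copies; an open port of a row counts as a separate variable. Let $b_0\le b$ be the minimum of $\mathbf a\x$ over the product of these intervals. Both ends of each interval occur in solutions, so $|a_v|(u_v-l_v)\le b-b_0$. Hence $x_v=l_v+\lambda(u_v-l_v)$ satisfies
\begin{equation}\label{eq:index}
  \mathbf a\x\le b_0+\bigl(\lambda k^++(1-\lambda)k^-\bigr)(b-b_0).
\end{equation}
In the three cases, $\lambda=0$, $1$, or $1/2$ makes the bracket at most $1$. So $(A^\epsilon,B)$ folds, and Theorem~\ref{thm:promise}(a) gives a violation of at most $4\epsilon\|\mathbf a\|_1$.

Otherwise $\Sigma$ contains $(2,0)$, $(0,2)$, and a pattern with three entries. The first two express $x+\bar x=1$, so we can write \eqref{eq:triangle} with patterns in $\Sigma$ by using complements. This system is infeasible even after a small relaxation. Its unfolding is feasible, because each row lets any one of its variables take any value in $[0,1]$. Now apply Theorem~\ref{thm:promise}(b). Open ports of rows can be fixed to their best values, as $\Sigma$ is downward closed.
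\end{proof}

The bracket in \eqref{eq:index} is the expression in the satisfiability index of Boros et al.\ \cite{bchs}. The same calculation explains the constant in Theorem~\ref{thm:old}. With $\lambda=1/\Delta_I$, all packing rows hold. For a covering row $\mathbf c\x\ge\omega$, put $S=\mathbf{cu}$; then
\[
  \mathbf c\x\ge S-(1-\lambda)\min\{\Delta_K(S-\omega),\,S\}\ge\frac{\omega}{\Delta_I(1-1/\Delta_K)}.
\]

\subsection{From existence theorems to algorithms}

Let each vertex $v$ of a hypergraph have a linear order $\succ_v$ on its edges. Using Scarf's lemma, Aharoni and Fleiner \cite{af} proved that there is a fractional matching in which every edge $e$ has a vertex $v$ with $\sum_{f\succeq_ve}x_f=1$. In particular, the following system always has a nonnegative solution:
\[
  \sum_{e\ni v}x_e\le1\quad\text{for all }v,\qquad x_e+\sum_{v\in e}\sum_{f\succ_ve}x_f\ge1\quad\text{for all }e.
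\]
Theorem~\ref{thm:old} loses a constant factor in the covering rows. Theorem~\ref{thm:total} loses only $\epsilon$.

Indeed, let $d=2$, and let the link between $v$ and $e$ carry $x_e$ and $\sum_{f\succ_ve}x_f$. Each vertex checks its packing row and its partial sums. Each edge checks its covering row and that its copies of $x_e$ agree. Every instance is solvable: pass to a finite cover without parallel links, and complete the open ports with new vertices and edges.

Given an output with error $\eta$, each edge takes a nearest point of its set and lowers $x_e$ by $2\eta$, but not below $0$. For rank $k$ and degree $\Delta$, the result is a fractional matching that misses each covering row by at most $8k\Delta\eta$. So the horizon $O((k\Delta/\epsilon)^2)$ suffices.

\subsection{Constraints that see short cycles}

Types can encode any condition on the views of the nodes. They cannot certify that the network has a particular short cycle, whereas the locally checkable labellings of \cite{ns} can depend on this. The restriction is necessary.

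A \emph{Schreier graph} is the labelled directed graph of $k$ permutations of a set. The Aldous--Lyons conjecture has been refuted \cite{bclv,bcv}: for some $k$, there is a unimodular random rooted Schreier graph $(G,o)$ that is not a local weak limit of finite, uniformly rooted Schreier graphs. Local flow algorithms were related to this conjecture in \cite{cp}.

\begin{proposition}
There are constants $r,C,\epsilon>0$ and a function $g(v)$ of the radius-$r$ ball at $v$ with the following properties. Every finite Schreier graph has a flow of at most $C$ on each edge, in either direction, whose net outflow at each $v$ is at most $g(v)$. No local algorithm finds such a flow with $g(v)+\epsilon$ in place of $g(v)$.
\end{proposition}
\begin{proof}
The limits of finite Schreier graphs form a compact convex set. By separation, there are $r$ and $g$ such that $\sum_vg(v)\ge0$ in all finite Schreier graphs, while $\E g(o)=-2\epsilon<0$.

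For a set $S$ of nodes in a finite Schreier graph, complete the partial permutations on $S$ to permutations. This changes $g$ only near the set $\partial S$ of edges that leave or enter $S$. So $\sum_{v\in S}g(v)\ge-C|\partial S|$ for a constant $C$, and the flow exists by the max-flow min-cut theorem.

By the same completion, every ball of $G$ occurs in a finite Schreier graph. Averaging a local algorithm over the identifiers, as in Lemma~\ref{lem:expect}, therefore gives a flow on $G$ that is a function of the local balls. Its expected net outflow at $o$ is at most $-\epsilon$. By unimodularity it is $0$, a contradiction.
\end{proof}

\appendix
\section{}

\subsection{Proof of Lemma~\ref{lem:embed}}\label{app:embed}

Let $U^*(v)$ be the tree that is the type of $v$. An embedding must preserve roots, types, links, and port numbers, but it may send an open port to a linked one. We show by induction on $t\le R$ that $U_t(v)$ embeds in $U^*(v)$. The case $t=0$ is trivial.

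Let $t\ge1$, and let $e$ be a link from $v$ to $w$. By induction, $U_{t-1}(w)$ embeds in $U^*(w)$. Its image lies within distance $R-1$ of the root, and so in the part recorded by the sort of $e$. The same sort occurs at $v$. Hence the branch of $U_t(v)$ behind $e$ embeds in the branch of $U^*(v)$ behind the same port. These embeddings combine over all links at $v$. \qed

\subsection{Proof of Lemma~\ref{lem:gadget}}\label{app:gadget}

\emph{Independent decorations.} Fix large integers $z\ge2m$ and $L$, and put $\eta=1/z$. Let $w_1<\dots<w_L$ be the geometric progression with ratio $z^2$ for which $\sum_i1/(Lw_i)=1$. Give each non-root vertex the weight $w_i$ with probability $1/(Lw_i)$, and give each vertex a uniform label, all independently. The weights have mean $1$, and the probabilities are rational.

Fix $y$ with sum $1$, and drop the subscript $j$. Let $Z=\sum_\rho y_\rho W(\rho)$, and let $\pi(u)$ be the fraction of $Z$ that comes from the leaves at or below $u$. Let $r(u)$ be $\pi(u)$ divided by the value of $\pi$ at the parent of $u$, with $0/0=0$.

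We use size-biasing along a path \cite{lpp}. Let $\hat\E$ refer to the joint distribution of a decoration and a leaf $\rho$ with density $y_\rho W(\rho)$. Given the decoration, $\rho$ has the distribution $\pi$. Given $\rho$, all weights and labels are independent, and the weights on the path to $\rho$ are uniform on $\{w_1,\dots,w_L\}$. By homogeneity,
\[
  \E\phi(f(y))=\hat\E\phi(f(y)/Z).
\]

Call $u$ \emph{mixed} if $\eta<r(u)<1-\eta$. Let $u$ be a non-root vertex on the path to $\rho$, and fix all other weights. Then either $r(u)=1$ identically, or $r(u)/(1-r(u))$ is proportional to the weight of $u$. Since $((1-\eta)/\eta)^2<z^2$, at most one of the $L$ weights makes $u$ mixed. So the path contains a mixed vertex with probability at most $m/L$.

Starting at the root, move to a child with $r\ge1-\eta$ for as long as there is one, and call the last vertex $u^*$. It depends only on the weights, and $\pi(u^*)\ge1-m\eta\ge1/2$. Let $r_1,r_2,\dots$ be the values of $r$ at the children of $u^*$, if it has any. Each of these children is mixed or has $r_i\le\eta$. Given the weights, the path to $\rho$ enters the $i$th child with probability at least $r_i/2$. Therefore
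\[
  \hat\E\sum_ir_i^2\le\eta+2m/L.
\]

Condition on the weights and on $s(u^*)$. The $\pi$-averages of $\mu_{s(\rho)}$ over the subtrees of the children are independent probability vectors, and by \eqref{eq:mart} they have mean $\mu_{s(u^*)}$. Their combination with coefficients $r_i$ therefore has mean squared $\ell_2$-distance at most $\sum_ir_i^2$ from $\mu_{s(u^*)}$. If $u^*$ is a leaf, the average at $u^*$ is exactly $\mu_{s(u^*)}$. In all,
\[
  \hat\E\bigl\|f(y)/Z-\mu_{s(u^*)}\bigr\|_1\le2m\eta+\sqrt{d(\eta+2m/L)}\le\frac1{16H}
\]
for large $z$ and $L$, uniformly in $b$ and $y$.

Given the weights, $s(u^*)$ is a uniform string whose length has the parity of $c$ and is at most $2m+1$. By Lemma~\ref{lem:walk}, $\E\phi(f(y))\le1/(16H)$ if $c=0$, and $\E\phi(f(y))\ge7/(16H)$ if $c=1$.

\emph{Balancing.} Let $b$ be a multiple of the denominators of the probabilities of all weight--label pairs. Let $J_c$ consist of the decorations in which every pair occurs among the children of every inner vertex with exactly its expected frequency. Then (i) holds. For a uniform $j\in J_c$, the weights on a path are independent and have mean $1$, which gives (ii).

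We can turn an independent decoration into a uniform element of $J_c$. At each inner vertex, choose the surplus occurrences of each pair uniformly at random, and give them the missing pairs in random order. The result is uniform by symmetry. Each vertex is changed with probability $O(b^{-1/2})$, where the constant depends only on $z$ and $L$. Hence the expected $\ell_1$-change in $f(y)$ is at most $2w_L^m\,m\,O(b^{-1/2})$, uniformly in $y$. For large $b$ this is at most $1/(16H)$, and (iii) follows. \qed

\subsection{The logarithmic upper bound}\label{app:log}

This is a form of the usual averaging of local solutions \cite{kmw,fkms}. Suppose that the instance has an $A$-solution and that the nodes have identifiers and know $n$. Let $r=O(\epsilon^{-1}\log n)$ satisfy $(1+\epsilon)^r\ge n+1$. Each node $u$ chooses an $A$-solution of its radius-$r$ ball. Each node $v$ averages these solutions at its own ports, with the weights
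\[
  w_v(u)=\max\{0,(1+\epsilon)^{r-\operatorname{dist}(u,v)}-1\}.
\]
For adjacent $v$ and $v'$ we have $|w_v(u)-w_{v'}(u)|\le\epsilon(w_v(u)+1)$. Since $w_v(v)\ge n$, the normalised weights differ by at most $4\epsilon$ in the $\ell_1$ norm. So the two ends of a link differ by at most $4\epsilon$, and the midpoints form an $A^{2\epsilon}$-solution. \qed

\end{document}
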